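# Estimation of Incoherent Sparse and Low Rank Matrices: A Product Law, and Near-Optimality of the Mixed Penalty under Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation in Gaussian noise of an $n\times n$ matrix with rank at most $r$, at most $s$ nonzero entries, coherence $\mu$ and joint coherence $\nu$. Outside degenerate parameter ranges, and up to a logarithmic factor, we show that the minimax risk is $\min\{rn,\ \mu sr/n\}$. For incoherent matrices, the savings due to sparsity and to low rank therefore multiply. Penalizing the sum of the $\ell_1$-norm and the trace norm gives risk at most $\min\{s,\ rn,\ \nu sr/n\}$, up to a logarithm. When $\nu$ is comparable to $\mu$, this is nearly minimax and can be polynomially smaller than the risk of either penalty alone. Under the planted clique hypothesis, and if $\nu rs\ge n^{2+\delta}$ for some $\delta>0$, no polynomial-time estimator improves this worst-case rate by a power of $n$. The same penalty recovers all matrices of the class from $O((\nu+\mu\log n)sr/n)$ Gaussian measurements.

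## 1. Introduction

In high dimensional matrix estimation, a structural assumption is worth the fraction of the $n^2$ unknowns that it removes. Sparsity leaves a fraction $s/n^2$, and low rank leaves a fraction of order $r/n$. Richard et al. (2012) argued that these are orthogonal notions, and proposed to exploit both by adding the $\ell_1$-norm to the trace norm. Taken literally, orthogonality predicts that the two fractions multiply, which leaves $sr/n$ unknowns. Their oracle inequality does not show such an effect. It interpolates between the bounds for the two penalties and is smallest at an endpoint.

Later work has been mostly negative. Oymak et al. (2015) proved that any combination of the two norms needs a number of Gaussian measurements of order at least $\min\{\|S_0\|_1^2,\ n\|S_0\|_*^2\}/\|S_0\|_F^2$ to recover $S_0$. This is of order $\min\{s,rn\}$ when the nonzero entries have comparable sizes and so do the nonzero singular values. Related bounds appear in (Mu et al., 2014; Richard et al., 2014; Kliesch et al., 2019). These results are often read as saying that the mixed penalty is the wrong estimator. Minimax rates and computational barriers are known for more rigid models, such as matrices supported on few rows and columns (Ma & Wu, 2015; Yang et al., 2016) and block models (Gao et al., 2015; Luo & Gao, 2024).

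In this paper, we keep the original model of entrywise sparsity and grade it by the two coherence parameters of matrix completion (Candès & Recht, 2009). The parameter $\mu$ measures how concentrated the singular spaces are, and $\nu$ measures how concentrated the polar factor is. For the admissible parameters defined in Section 2, we obtain the following worst-case risks, up to constants and logarithms.

| Estimator | Risk | Additional conditions |
|---|---|---|
| $\ell_1$ penalty | at least $s$ | |
| Trace norm penalty | at least $rn$ | $\mu rs\ge4n^2\log_2r$ |
| Mixed penalty | at most $\min\{s,rn,\nu sr/n\}$ | |
| Any polynomial-time estimator | no gain of a power of $n$ on the line above | planted clique, $\nu rs\ge n^{2+\delta}$ |
| Best estimator | $\min\{rn,\mu sr/n\}$ | |

The product law thus holds statistically when $\mu$ is bounded, and the mixed penalty attains it when $\nu$ is also bounded. In the range covered by the hardness result, any polynomial loss of the mixed penalty is shared by all efficient methods. The closest precedent for these distinct roles of $\mu$ and $\nu$ is due to Chen (2015). He showed that joint incoherence is unnecessary for matrix completion but is needed, under planted clique, to split a matrix into a low-rank part and a sparse part.

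Section 2 gives the setup. Section 3 analyzes the mixed penalty and Section 4 determines the minimax rate. Section 5 treats linear measurements, and Section 6 gives the computational lower bound. Section 7 discusses tuning and limitations. The longer proofs are in the Appendix.

## 2. Setup and motivations

### 2.1. Problem formulation and notations

We write $\|S\|_0$, $\|S\|_1$ and $\|S\|_\infty$ for the number of nonzero entries and the entrywise norms. The Frobenius, trace and operator norms are $\|S\|_F$, $\|S\|_*$ and $\|S\|_{op}$. The letter $C$ denotes absolute constants, and $J_{p\times q}$ is the all-ones matrix.

For a compact singular value decomposition $S=U\Sigma V^\top$, the *polar factor* is $E=E(S)=UV^\top$. We set $P_U=UU^\top$, $P_V=VV^\top$ and $\mathcal P^\perp(X)=(I-P_U)X(I-P_V)$. The *leverage scores* $\alpha_i=(P_U)_{ii}$ and $\beta_j=(P_V)_{jj}$ are the squared norms of the rows and columns of $E$. Put
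$$a=\frac{\mu r}{n},\qquad b=\frac{\nu r}{n^2},$$
and consider the cone
$$\mathcal C=\Big\{S\in\mathbb R^{n\times n}:\ \operatorname{rank}S\le r,\ \ \|S\|_0\le s,\ \ \max_{i,j}\{\alpha_i,\beta_j\}\le a,\ \ \|E(S)\|_\infty^2\le b\Big\}.$$

We call the parameters *admissible* if $n,r,s,\mu,\nu$ are powers of two, $r\ge2$, and
$$1\le\mu\le n/r,\qquad \mu\le\nu\le\mu^2r,\qquad 4n^2/(\nu r)\le s\le n^2 .$$
Equivalently,
$$r/n\le a\le1,\qquad a/n\le b\le a^2,\qquad 4/b\le s\le n^2. \tag{1}$$
All statements about $\mathcal C$ assume admissible parameters.

Powers of two avoid rounding. The restrictions on $\nu$ remove redundancy, since $\alpha_i,\beta_j\le n\|E\|_\infty^2$ and $E_{ij}^2\le\alpha_i\beta_j$. In particular, $\nu=\mu^2r$ imposes no joint incoherence at all. Finally, every $S\in\mathcal C$ satisfies
$$\|S\|_F\le\|S\|_*=\langle E,S\rangle\le\sqrt{bs}\,\|S\|_F, \tag{2}$$
so the class would reduce to $\{0\}$ if $s<1/b$.

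We observe $A=S_0+\epsilon$, where $\epsilon$ has independent $\mathcal N(0,1)$ entries. Any other known noise level reduces to this one by scaling. The risk of an estimator is $R(\widehat S)=\sup_{S_0\in\mathcal C}\mathbb E\|\widehat S-S_0\|_F^2$. The estimator of Richard et al. (2012) is, up to normalization,
$$\widehat S_{\tau,\gamma}=\arg\min_S\Big\{\tfrac12\|S-A\|_F^2+\tau\|S\|_*+\gamma\|S\|_1\Big\}.$$
The two rates of interest are
$$\psi_{\rm stat}=\min\{rn,\ as\},\qquad \psi_{\rm mix}=\min\{s,\ rn,\ nbs\},$$
where $as=\mu sr/n$ and $nbs=\nu sr/n$.

### 2.2. Main examples

- *Block-diagonal matrices.* Take $r$ rank-one blocks of equal size, with entries of comparable magnitude. Then $s=n^2/r$, $\mu$ is bounded and $\nu$ is of order $r$. Hence $\psi_{\rm stat}$ is of order $n$, while $\psi_{\rm mix}$ is of order $\min\{s,rn\}$.

- *Attribute graphs.* Give each vertex $\ell$ attributes with four possible values, use $4^\ell$ vertices of each type, and link two vertices when they differ in every attribute. The adjacency matrix is $(J_{4\times4}-I)^{\otimes\ell}\otimes J_{4^\ell\times4^\ell}$. Here $n=16^\ell$, $r=4^\ell$ and $s=192^\ell$, and the smallest nonzero singular value is $\sqrt n$. The polar factor of $J_{4\times4}-I$ is $\frac12J_{4\times4}-I$, whose entries are $\pm\frac12$. Therefore $\mu=\nu=1$.

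## 3. Oracle inequality

We attach to each entry of the target the weight
$$w_{ij}=\alpha_i+\beta_j+nE_{ij}^2 .$$
The weights sum to $3n\operatorname{rank}(S_0)$, which is the usual price of the trace norm penalty. The next result shows that the mixed penalty pays only for the $s$ largest weights.

**Proposition 1.** *Let $S_0$ be any matrix with $\|S_0\|_0\le s$. Let $L=3+2\sqrt{\log n}$ and $t\ge0$. For $\tau=3\sqrt n$ and $\gamma=L\sqrt t$,*
$$\big(\mathbb E\|\widehat S_{\tau,\gamma}-S_0\|_F^2\big)^{1/2}\le2L\sqrt{st}+L\Big(\sum_{w_{ij}>t}w_{ij}\Big)^{1/2}+4 .$$
*If $t$ is the $s$-th largest weight, the right side is at most $3L\sqrt{W_s}+4$, where $W_s$ is the sum of the $s$ largest weights.*

The proof (see the Appendix) uses the monotonicity of subdifferentials, as in (Koltchinskii et al., 2011; Oymak & Hassibi, 2016). Richard et al. give each penalty a fixed fraction of the noise. We let the trace norm absorb the noise orthogonal to the singular spaces. The $\ell_1$-norm then absorbs, off the support, both the remaining noise and the bias $\tau E$ created by the trace norm.

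**Theorem 1.** *There are $\tau,\gamma$, depending only on the parameters of $\mathcal C$, such that*
$$R(\widehat S_{\tau,\gamma})\le C\,\psi_{\rm mix}\log n .$$

*Proof.* On $\mathcal C$ we have $w_{ij}\le2a+nb\le3nb$. Proposition 1 gives $Cnbs\log n$ for $t=3nb$, and $Crn\log n$ for $t=0$. The choice $\tau=0$, $\gamma=2\sqrt{\log n}$ gives the classical bound $Cs\log n$, recalled in Appendix A. ∎

To see that both penalties are needed, we must know that sparsity and a flat polar factor do not already force the rank far below $r$.

**Lemma 1.** *For every power of two $k$ and every $\kappa>1$, there is an invertible $k\times k$ matrix $M$ with $\|M\|_0\le k(1+2\log_2k)$ and $\|E(M)\|_\infty^2<\kappa/k$.*

*Proof.* For $k=1$ take $M=1$. Given $M$ of order $k$, with $Q=E(M)$, set
$$K_x=\begin{pmatrix}M&xI\\xI&0\end{pmatrix},\qquad\text{so that}\qquad x^2K_x^{-1}=\begin{pmatrix}0&xI\\xI&-M\end{pmatrix}.$$
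Let $O$ be a limit point of the orthogonal matrices $O_x=E(K_x)$ as $x\to0$. Both $O_x^\top K_x$ and $K_x^{-1}O_x$ are symmetric positive definite. Hence $O^\top\operatorname{diag}(M,0)$ is symmetric positive semidefinite, which forces $O$ to be block-diagonal with first block $Q$. Likewise $\operatorname{diag}(0,-M)\,O$ is positive semidefinite, so the second block is $-Q^\top$.

Thus $O_x\to\operatorname{diag}(Q,-Q^\top)$. Multiply $K_x$ on the right by the orthogonal matrix $2^{-1/2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$. The product has at most $2\|M\|_0+4k$ nonzero entries. For small $x$, the squared entries of its polar factor are below $\kappa/(2k)$. ∎

**Proposition 2.** *(i) For every choice of $\gamma$, possibly depending on the data, $R(\widehat S_{0,\gamma})\ge s/14$.*

*(ii) Assume $\mu rs\ge4n^2\log_2r$. Every estimator that only modifies the singular values of $A$, and in particular $\widehat S_{\tau,0}$, has risk at least $rn/4$.*

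For example, take $\mu=\nu=1$, $r\asymp\sqrt n$, and $s$ a large enough multiple of $n^{3/2}\log n$. Each penalty alone has risk of order at least $n^{3/2}$, while their sum has risk $O(n\log^2n)$.

The gain is also visible on a single graph at unit noise. For the attribute graph, the proof of Proposition 2 gives errors of order at least $s\approx n^{1.896}$ and $rn=n^{1.5}$ for the two penalties. Proposition 1 gives $O(n^{1.397})$ for their sum.

## 4. Minimax rate

We now remove all computational constraints. The joint coherence then disappears from the rate.

**Theorem 2.** *With the infimum taken over all estimators,*
$$\tfrac12\,\psi_{\rm stat}\le\inf_{\widehat S}R(\widehat S)\le C\,\psi_{\rm stat}\log n .$$

The upper bound holds because a member of $\mathcal C$ is determined by $O(as)$ of its nonzero entries and their positions. Describing sparse low-rank matrices through sparse bases is an idea of Golovnev et al. (2018). We combine it with volume sampling (Deshpande et al., 2006).

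**Lemma 2.** *Every $S\in\mathcal C$ of rank $\rho\ge1$ can be written $S=FK^{-1}B$, where $B$ consists of $\rho$ rows of $S$, $F$ consists of $\rho$ columns, and $K$ is their intersection. Each of $F,K,B$ has at most $as$ nonzero entries.*

*Proof.* By the Cauchy–Binet formula, the numbers $\det(U_I)^2$ form a probability distribution on sets $I$ of $\rho$ rows. If $U_i$ is the $i$-th row of $U$, the same formula gives
$$\mathbb P(i\notin I)=\det(U^\top U-U_i^\top U_i)=1-\alpha_i .$$
The rows of $S$ in $I$ therefore contain at most $as$ nonzero entries on average. Fix a set $I$ with $\det U_I\ne0$ that meets this bound, and choose a set $I'$ of columns in the same way. Then $K=U_I\Sigma V_{I'}^\top$ is invertible and $FK^{-1}B=S$. ∎

We turn this into covering numbers by counting sign patterns of polynomials, the tool used for link prediction in (Srebro, 2004; Richard et al., 2012). Nets are taken in Frobenius norm and inside the set that they cover.

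**Lemma 3.** *(i) For $S_0\in\mathcal C$, the set $\{(S-S_0)/\|S-S_0\|_F:\ S\in\mathcal C,\ S\ne S_0\}$ has an $n^{-2}$-net of size at most $n^{Cas}$.*

*(ii) The set of projections $P_U,P_V$ of members of $\mathcal C$ has an $n^{-1}$-net of size at most $n^{Cas}$.*

*Proof.* A family of $N\ge d$ polynomials of degree at most $D$ in $d$ real variables takes at most $(8eDN/d)^d$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Pollack & Roy, 1993).

Let $\pi:\mathbb R^d\to\mathbb R^{n\times n}$ be polynomial of degree at most $2n$, with $d\le3as$. Apply the bound to the polynomials $\pi_{ij}$ and $\pi_{ij}^2-(l/n^3)^2\|\pi\|_F^2$, for $1\le l\le n^3$. At two points with the same signs, the entries of $\pi/\|\pi\|_F$ differ by at most $n^{-3}$. Hence any set of values of $\pm\pi/\|\pi\|_F$ has an $n^{-2}$-net of size $n^{Cas}$.

There are at most $n(n^2+1)^{3as}$ choices of $\rho$ and of the supports of $F,K,B$. Fix one, and use the entries on these supports as variables. For (i), take $\pi=F\operatorname{adj}(K)B-\det(K)S_0$. For (ii), take $\pi=B^\top\operatorname{adj}(BB^\top)B$, whose normalization is $P_V/\sqrt\rho$, and argue likewise for $P_U$. The matrix $S=0$ adds one point. ∎

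Appendix C completes the proof of Theorem 2.

## 5. Recovery from linear measurements

The product law also holds in the setting of the negative results quoted in the introduction. It holds uniformly over the class, with a single penalty.

**Theorem 3.** *Let $f=\|\cdot\|_*+2\sqrt b\,\|\cdot\|_1$, and let $\Phi:\mathbb R^{n\times n}\to\mathbb R^m$ have independent $\mathcal N(0,1)$ coefficients. Assume*
$$m\ge C(\nu+\mu\log n)\,\frac{sr}{n}.$$
*With probability at least $1-e^{-m/32}$, for all $S_0\in\mathcal C$ and all $S$ with $f(S)\le f(S_0)$,*
$$\|\Phi(S-S_0)\|_2\ge\tfrac12\sqrt m\,\|S-S_0\|_F .$$
*Conversely, no linear map with fewer than $\psi_{\rm stat}/2$ measurements is injective on $\mathcal C$.*

In particular, if $\|y-\Phi(S_0)\|_2\le\zeta$, minimizing $f$ subject to $\|y-\Phi(S)\|_2\le\zeta$ gives an error of at most $4\zeta/\sqrt m$. Recovery is exact when $\zeta=0$.

There is no conflict with Oymak et al. (2015), since by (2) their lower bound is at most $nbs$ on $\mathcal C$. Inequality (2) also shows that a member of $\mathcal C$ with rank much larger than $bs$ must have an uneven spectrum.

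## 6. Limits of efficient algorithms

When $\nu\gg\mu$, Theorems 1 and 2 can leave a polynomial gap. We show that this gap is computational, using the binomial form of a standard assumption (see Berthet & Rigollet, 2013; Brennan et al., 2018, for the fixed-size form).

**Planted clique hypothesis.** *Let $\eta>0$ and $p_n\le n^{-1/2-\eta}$. Consider testing the random graph $G(2n,1/2)$ against the same graph with a planted clique that contains each vertex independently with probability $p_n$. For every randomized polynomial-time test, the sum of the two error probabilities has positive lower limit.*

As is customary, we ignore the rounding of real numbers in reductions. Ma & Wu (2015) explain how to discretize Gaussian models.

**Theorem 4.** *Assume the planted clique hypothesis and fix $\delta\in(0,1)$. Consider admissible parameters, computable from $n$ in polynomial time, with $\nu rs\ge n^{2+\delta}$. No randomized polynomial-time estimator satisfies*
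$$R(\widehat S)\le n^{-\delta}\psi_{\rm mix}$$
*for all large powers of two $n$.*

The condition on $\nu rs$ is close to the weakest possible, since the class is trivial when $\nu rs<n^2$.

The proof starts from known steps. A clique is turned into a sparse spike in Gaussian noise (Ma & Wu, 2015), and the observation is cloned and spread by Hadamard rotations, as in (Brennan et al., 2018). A single spike accounts for an error of at most $n$, so two further steps are needed. We hide the unknown spike among many independent copies that we draw ourselves. By symmetry, an estimator that is accurate on the sum is accurate in the unknown direction. We also bound the entries of the polar factor of this sum, to prove that it lies in $\mathcal C$.

## 7. Discussion

*Regularization parameters.* The parameters $r,s,\mu,\nu$ need not be known. Draw an independent copy $\epsilon'$ of the noise, so that $A+\epsilon'$ and $A-\epsilon'$ are independent observations with variance two. Compute from the first the $O(\log n)$ estimators that can occur in Theorem 1, rescaled to this variance. Keep the one closest to the second observation. Expanding the squares shows that its Frobenius error exceeds that of any fixed candidate by at most twice the largest modulus of $O(\log n)$ Gaussian variables of variance two. One procedure therefore satisfies Theorem 1 on all classes at once.

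*Scope of the lower bounds.* Theorems 2 and 4 concern the worst case over $\mathcal C$. They do not exclude better rates on subclasses, for instance under a lower bound on the signal strength. Theorem 4 concerns denoising, and we make no computational claim for noiseless measurements. The sharp logarithmic factors remain open.

## Appendix – Proofs

### A. Proof of Proposition 1

Write $\Delta=\widehat S_{\tau,\gamma}-S_0$, and let $\Omega$ be the support of $S_0$. The matrix $A-\widehat S_{\tau,\gamma}=\epsilon-\Delta$ is a subgradient of the penalty at $\widehat S_{\tau,\gamma}$. If $\Gamma$ is a subgradient at $S_0$, monotonicity gives $\langle\epsilon-\Delta-\Gamma,\Delta\rangle\ge0$. Hence $\|\Delta\|_F\le\|\epsilon-\Gamma\|_F$.

Put $Y=\epsilon-\mathcal P^\perp(\epsilon)-\tau E$. We choose $\Gamma=\tau E+W+Z$ as follows. The matrix $W$ is $\mathcal P^\perp(\epsilon)$ with its singular values capped at $\tau$. The matrix $Z$ equals $\gamma\operatorname{sgn}(S_0)$ on $\Omega$, and equals $Y$ clipped to $[-\gamma,\gamma]$ elsewhere. This is a subgradient, and
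$$\|\Delta\|_F\le2\gamma\sqrt s+\Big(\sum_{i,j}(|Y_{ij}|-\gamma)_+^2\Big)^{1/2}+\sqrt n\,(\|\epsilon\|_{op}-\tau)_+ . \tag{3}$$

Entry $(i,j)$ of $\epsilon-\mathcal P^\perp(\epsilon)$ is centered Gaussian with variance $1-(1-\alpha_i)(1-\beta_j)\le\alpha_i+\beta_j$. Thus $|Y_{ij}|\le\sqrt{w_{ij}}\,(|\xi_{ij}|+3)$ with $\xi_{ij}$ standard normal, and
$$(|Y_{ij}|-\gamma)_+\le\sqrt{w_{ij}}\,\big(|\xi_{ij}|-2\sqrt{\log n}\big)_++L\sqrt{w_{ij}}\,\mathbf 1\{w_{ij}>t\}.$$
We have $\mathbb E(|\xi|-u)_+^2\le e^{-u^2/2}$ for $u\ge0$, and $\sum w_{ij}\le3n^2$. So the middle term of (3) has $L^2$ norm at most $\sqrt3+L(\sum_{w_{ij}>t}w_{ij})^{1/2}$.

Since $\mathbb P(\|\epsilon\|_{op}>2\sqrt n+u)\le e^{-u^2/2}$, the last term of (3) has second moment at most $2ne^{-n/2}\le2$. This proves the proposition.

For $\tau=0$, take $Y=\epsilon$ and $\Gamma=Z$. The same computation with $\gamma=2\sqrt{\log n}$ gives $(\mathbb E\|\Delta\|_F^2)^{1/2}\le4\sqrt{s\log n}+1$. ∎

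### B. Proof of Proposition 2

Matrices are padded with zeros to size $n\times n$. We use the following fact. If $M$ is invertible, then $M\otimes J_{q_1\times q_2}$ has row leverages $1/q_1$, column leverages $1/q_2$, and polar factor $E(M)\otimes J_{q_1\times q_2}/\sqrt{q_1q_2}$.

(i) Let $S_0$ be an all-ones rectangle of area $s$, whose sides are powers of two within a factor two of each other. By (1), both sides are at least $\sqrt{s/2}\ge1/a$, and $1/s\le b$. So $S_0\in\mathcal C$. On the rectangle, soft thresholding errs by at least $1/2$ whenever $\epsilon_{ij}\le-1/2$, whatever the value of $\gamma$. This event has probability above $0.3$.

(ii) Take $M$ from Lemma 1 with $k=r/2$ and $\kappa=2$. Let $S_0$ be a multiple of $M\otimes J_{(2n/r)\times(2/a)}$. It has $n$ rows and $r/a\le n$ columns. Its leverages are at most $a/2$, and $\|E\|_\infty^2\le a/n\le b$. It has at most $4n\log_2(r)/a\le s$ nonzero entries. Hence $S_0\in\mathcal C$.

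For the estimators considered, $\widehat SA^\top=A\widehat S^\top$. Let $U_\perp$ complete $U$ to an orthonormal basis. Multiply this identity by $U_\perp^\top$ on the left and by $U\Sigma^{-1}$ on the right. With $\Delta=\widehat S-S_0$, we get
$$U_\perp^\top\epsilon V=U_\perp^\top\Delta V+U_\perp^\top(\Delta\epsilon^\top-\epsilon\Delta^\top)U\Sigma^{-1}.$$
Therefore
$$\|\Delta\|_F\ge\frac{\|U_\perp^\top\epsilon V\|_F}{1+2\|\epsilon\|_{op}\|\Sigma^{-1}\|_{op}} .$$
Letting the multiple tend to infinity gives $R(\widehat S)\ge\frac r2(n-\frac r2)\ge rn/4$. ∎

### C. Proof of Theorem 2

*Upper bound.* Let $\widehat S$ be a point of the closure of $\mathcal C$ nearest to $A$, and let $\Delta=\widehat S-S_0$. Then $\|\Delta\|_F^2\le2\langle\epsilon,\Delta\rangle$. If $\mathcal N$ is the net of Lemma 3(i),
$$\|\Delta\|_F\le2\max_{H\in\mathcal N}|\langle\epsilon,H\rangle|+2n^{-2}\|\epsilon\|_F .$$
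The right side has second moment at most $Cas\log n$. Since $\Delta$ has rank at most $2r$, we also have $\|\Delta\|_F\le2\sqrt{2r}\,\|\epsilon\|_{op}$, which gives $Crn$.

*Lower bound.* Put $d=\psi_{\rm stat}/2$, $q=\max\{1,d/n\}$, $q_1=d/q^2$ and $q_2=2/a$. By (1), these are positive integers and $a\ge\sqrt b\ge2/n$. Moreover $q\le r/2$, $qq_1\le n$ and $qq_2\le n$. Define
$$\Lambda=\{X\otimes J_{1\times q_2}:\ X\in\mathbb R^{qq_1\times q}\}.$$
This linear space has dimension $d$. Its members have rank at most $q$ and at most $dq_2\le s$ nonzero entries.

It contains $S_*=H_q\otimes J_{q_1\times q_2}$, where $H_q$ is a Hadamard matrix. The column leverages of $S_*$ are at most $a/2$. For the other constraints there are two cases.

- If $d<n$, then $d=as/2$. The row leverages are at most $2/(as)\le a/2$, and $\|E\|_\infty^2=1/s\le b/4$.
- If $d\ge n$, the row leverages are $q/n\le a/2$, and $\|E\|_\infty^2=a/(2n)\le b/2$.

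The rank is constant near $S_*$ in $\Lambda$, so the polar factor is continuous there. Hence $\mathcal C$ contains a ball of $\Lambda$. Being a cone, it contains balls of $\Lambda$ of every radius. The minimax risk for a $d$-dimensional Gaussian mean in a ball tends to $d$ as the radius grows. ∎

### D. Proof of Theorem 3

Let $S\ne S_0$ satisfy $f(S)\le f(S_0)$, and put $H=(S-S_0)/\|S-S_0\|_F$. Every subgradient of $f$ at $S_0$ has nonpositive inner product with $H$. Writing $H_\Omega$ for the restriction of $H$ to the support of $S_0$, we obtain
$$\langle E,H\rangle+\|\mathcal P^\perp(H)\|_*+2\sqrt b\,\big(\|H\|_1-2\|H_\Omega\|_1\big)\le0 .$$
Since $|\langle E,H\rangle|\le\sqrt b\,\|H\|_1$ and $\|H_\Omega\|_1\le\sqrt s$,
$$\|\mathcal P^\perp(H)\|_*+\sqrt b\,\|H\|_1\le4\sqrt{bs}.$$

Replace $P_U$ and $P_V$ by their neighbors in the net of Lemma 3(ii), and let $\mathcal Q$ be the operator that then replaces $\mathcal P^\perp$. The left side changes by at most $2\|H\|_*/n\le2\le\sqrt{bs}$. Thus $H$ belongs to one of at most $n^{Cas}$ sets
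$$\mathcal K_{\mathcal Q}=\big\{H:\ \|H\|_F=1,\ \ \|\mathcal Q(H)\|_*+\sqrt b\,\|H\|_1\le5\sqrt{bs}\big\}.$$
For a standard Gaussian matrix $G$ and $H\in\mathcal K_{\mathcal Q}$,
$$\langle G,H\rangle=\langle G,\mathcal Q(H)\rangle+\langle G-\mathcal Q(G),H\rangle\le5\sqrt{bs}\,\|G\|_{op}+5\sqrt s\,\|G-\mathcal Q(G)\|_\infty .$$
The entries of $G-\mathcal Q(G)$ have variance at most $2a$. The expected supremum over $\mathcal K_{\mathcal Q}$ is therefore at most $10\sqrt{nbs}+C\sqrt{as\log n}$.

Each supremum is a 1-Lipschitz function of $G$. By Gaussian concentration, the union $\mathcal K$ of these sets satisfies
$$\omega:=\mathbb E\sup_{H\in\mathcal K}\langle G,H\rangle\le C\sqrt{nbs+as\log n}.$$
Gordon's inequality (Gordon, 1988) states that $\inf_{H\in\mathcal K}\|\Phi(H)\|_2\ge\sqrt{m-1}-\omega-u$ with probability at least $1-e^{-u^2/2}$. Taking $u=\sqrt m/4$ proves the first claim.

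The converse holds because $\mathcal C$ contains a ball of the space $\Lambda$ of Appendix C. ∎

### E. Proof of Theorem 4

We write $X\prec Y$ if, for all fixed $c,D>0$, we have $\mathbb P(X>n^cY)\le n^{-D}$ for large $n$. All such bounds below are uniform in the indices, so they survive polynomially many union bounds. Let $\varrho(W)$ be the largest squared norm of a row or column of $W$.

**Lemma 4.** *Let $W$ be a fixed $N\times N$ matrix with $N\le n$. Let $x,y\in\{0,\pm1\}^N$ be independent, with independent uniform signs on their supports. Suppose that the supports contain each index independently with probability $p$, or that they are uniform subsets of size $pN$. Then*
$$\|Wy\|_2^2\prec\varrho(W)+p\|W\|_F^2,\qquad (x^\top Wy)^2\prec\|W\|_\infty^2+p\,\varrho(W)+p^2\|W\|_F^2 .$$

*Proof.* Let $I,I'$ be the supports of $x,y$. For fixed weights $c_i\ge0$, Chernoff's bound gives
$$\sum_{i\in I}c_i\prec\max_ic_i+p\sum_ic_i$$
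under both sampling schemes (Hoeffding, 1963), and likewise for $I'$.

Now set $c_i=\sum_{j\in I'}W_{ij}^2$. The bound for $I'$ gives $c_i\prec\|W\|_\infty^2+p\varrho(W)$ and $\sum_ic_i\prec\varrho(W)+p\|W\|_F^2$. Hoeffding's inequality for the signs gives $(Wy)_i^2\prec c_i$, which proves the first claim. It also gives $(x^\top Wy)^2\prec\sum_{i\in I}(Wy)_i^2\prec\sum_{i\in I}c_i$. Apply the bound for $I$ conditionally on $I'$. ∎

**Step 1: parameters.** Let $\eta=\delta/10$, and recall that $bs\ge n^\delta$. Set
$$k_0=n^{-\eta}\sqrt{\min\{n,s\}},\qquad p=k_0/n .$$
Let $g\ge1$ be the smallest power of two such that $k:=gk_0\ge n^\eta/\sqrt b$. Set
$$h=\big\lceil n^{-\eta}\min\{r,\ s/k^2\}\big\rceil .$$
For large $n$, we have $k_0\ge n^{4\eta}$ and
$$k^2\le\max\{k_0^2,\ 4n^{2\eta}/b\}\le n^{-2\eta}s .$$
Hence $k\le n$, $g$ divides $n$, and
$$h\le r,\qquad h\le2n^{1-\eta},\qquad p^2h\le1,\qquad 4hk^2\le s. \tag{4}$$
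Using $h\le1+n^{-\eta}r$ and (1), we also get
$$\frac1k+\frac hn\le3n^{-\eta}a,\qquad \frac1{k^2}+\frac h{n^2}\le\frac2{k^2}\le2n^{-2\eta}b. \tag{5}$$
Finally,
$$hk_0^2\ge\tfrac14n^{-5\eta}\psi_{\rm mix}. \tag{6}$$
Indeed, if $s<n$ then $k_0^2=n^{-2\eta}s$. Otherwise $k_0^2=n^{1-2\eta}$, and $hk_0^2\ge n^{-\eta}\min\{rk_0^2,\ s,\ n^{-2\eta}bsk_0^2/4\}$.

**Step 2: a random member of $\mathcal C$.** Let $X,Y$ be independent $n\times h$ matrices with independent entries. Each entry equals $\pm k_0^{-1/2}$ with probability $p/2$ for each sign, and is zero otherwise. Let $\mathcal H$ be the block-diagonal orthogonal matrix whose blocks are normalized Hadamard matrices of order $g$. We claim that, with probability tending to one,
$$\|X^\top X-I\|_{op}\le n^{-\eta/3},\qquad\|Y^\top Y-I\|_{op}\le n^{-\eta/3},\qquad \mathcal HXY^\top\mathcal H^\top\in\mathcal C. \tag{7}$$

*Singular values.* The rows $X_i$ are independent, and $\mathbb EX_i^\top X_i=I/n$. Chernoff's bound gives $\|X_i\|_2^2\prec\zeta$, where $\zeta=1/k_0+h/n\le3n^{-\eta}$. Condition each row on $\|X_i\|_2^2\le n^{\eta/6}\zeta$. By symmetry, its covariance remains a multiple of the identity, and it changes by less than any power of $1/n$.

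The matrix Chernoff inequality (Tropp, 2012) applies to sums of independent positive semidefinite $h\times h$ matrices, each of norm at most $B$, with total mean $I$. It bounds the probability of a deviation $u\le1$ in operator norm by $2h\exp(-u^2/(3B))$. Here $B=O(n^{-5\eta/6})$, so the first two bounds in (7) fail with probability smaller than any power of $1/n$.

Put $T=XY^\top$ and $E^0=E(T)$. Under these bounds, the $i$-th row leverage of $T$ is $X_i(X^\top X)^{-1}X_i^\top$, and similarly for columns. Thus $\varrho(E^0)\prec\zeta$. We also have $\|E^0\|_F^2\le h$.

*Entries of $E^0$.* The nonzero singular values of $T$ are $1+O(n^{-\eta/3})$. Replace $z^{-1/2}$ by its Taylor polynomial at $1$ of fixed degree $\lceil3/\eta\rceil$. Up to an error $O(1/n)$, the entry $E^0_{ij}$ is then a fixed linear combination of the numbers
$$\big(T(T^\top T)^l\big)_{ij}=X_i\big[(Y^\top Y)(X^\top X)\big]^lY_j^\top,\qquad 0\le l\le\lceil3/\eta\rceil .$$

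Write $X^\top X=\Gamma+X_i^\top X_i$ and $Y^\top Y=\Gamma'+Y_j^\top Y_j$, and expand. We obtain a bounded number of products of scalars $zWz'^\top$. Here $z,z'\in\{X_i,Y_j\}$, and $W$ is a possibly empty product of copies of $\Gamma$ and $\Gamma'$. Each such $W$ is independent of $(X_i,Y_j)$. Under the first two bounds in (7), it has norm $O(1)$, and each scalar is $O(1)$.

Each product starts at $X_i$ and ends at $Y_j$, so it contains a factor $X_iWY_j^\top$. By Lemma 4 and (4),
$$(X_iWY_j^\top)^2\prec k_0^{-2}(1+p+p^2h)\le3k_0^{-2}.$$
Therefore $\|E^0\|_\infty^2\prec k_0^{-2}$.

*Rotation.* The polar factor of $\mathcal HT\mathcal H^\top$ is $E^1=\mathcal HE^0\mathcal H^\top$. The law of $E^0$ is invariant under independent signed permutations of its rows and columns. So each entry of $E^1$ has the law of $x^\top E^0y/g$, where $x,y$ are independent uniform signed subsets of size $g$, independent of $E^0$. Each squared column norm has the law of $\|E^0y\|_2^2/g$, and similarly for rows. Lemma 4 gives
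$$\varrho(E^1)\prec\frac\zeta g+\frac hn\le\frac1k+\frac{2h}n,\qquad \|E^1\|_\infty^2\prec\frac1{k^2}+\frac\zeta{gn}+\frac h{n^2}\le\frac2{k^2}+\frac{2h}{n^2}.$$
By (5), both coherence constraints hold with probability tending to one.

With probability tending to one, every column of $X$ and $Y$ has at most $2k_0$ nonzero entries. Then $\mathcal HT\mathcal H^\top$ has at most $4hk^2\le s$ nonzero entries. Its rank is at most $h\le r$. This proves (7).

**Step 3: from a graph to a Gaussian spike.** Split the $2n$ vertices into two halves and keep the $n\times n$ matrix of edges between them. Let $\theta=1/\log n$, and let $\varphi_\theta$ be the $\mathcal N(\theta,1)$ density. Replace each $1$ by a draw from $\varphi_\theta$. Replace each $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\theta)_+$, obtained by rejection sampling from $\varphi_0$.

The function $2\varphi_0-\varphi_\theta$ is negative only beyond $(\log2)/\theta$, and its negative part has mass smaller than any power of $1/n$. A fair bit is thus mapped to $\mathcal N(0,1)$, up to such an error in total variation.

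Multiply the rows and columns by independent uniform signs, and call the result $Z$. Draw a standard Gaussian matrix $G'$ and set $Z_\pm=(Z\pm G')/\sqrt2$. Up to total variation $o(1)$,
$$Z_\pm=G_\pm\quad\text{without a clique},\qquad Z_\pm=\lambda x_1y_1^\top+G_\pm\quad\text{with a clique}.$$
Here $\lambda=\theta k_0/\sqrt2$, the vectors $x_1,y_1$ are distributed as columns of $X,Y$, and the matrices $G_\pm$ are standard Gaussian. All four are independent.

**Step 4: the test.** Suppose that a polynomial-time estimator has risk at most $R_0=n^{-10\eta}\psi_{\rm mix}$. Draw the remaining columns $x_l,y_l$, for $2\le l\le h$, and put $N=\lambda\sum_{l\ge2}x_ly_l^\top$. Run the estimator on $\mathcal H(Z_++N)\mathcal H^\top$ to obtain $\widehat S$, and set
$$D=\mathcal H^\top\widehat S\,\mathcal H-N .$$
Declare a clique if $\langle D,Z_-\rangle>\|D\|_F\log n$.

Without a clique, $D$ is independent of the standard Gaussian matrix $Z_-$. The probability of an error tends to zero.

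With a clique, the estimator receives $\lambda\mathcal HXY^\top\mathcal H^\top$ plus standard Gaussian noise. We have $D=\lambda x_1y_1^\top+\Delta$, where $\Delta=\mathcal H^\top\widehat S\,\mathcal H-\lambda XY^\top$. Let $\mathcal G$ be the event (7). Then $\mathbb E[\|\Delta\|_F^2\mathbf 1_{\mathcal G}]\le R_0$, and on $\mathcal G$,
$$\sum_{l=1}^h(x_l^\top\Delta y_l)^2\le\|X^\top\Delta Y\|_F^2\le4\|\Delta\|_F^2 .$$
The input of the estimator and the event $\mathcal G$ are symmetric in the $h$ pairs $(x_l,y_l)$, which are independent and identically distributed. Hence, by (6),
$$\mathbb E\big[(x_1^\top\Delta y_1)^2\mathbf 1_{\mathcal G}\big]\le4R_0/h=o(\lambda^2).$$
It follows that $\langle D,x_1y_1^\top\rangle=\lambda(1+o_{\mathbb P}(1))$ and $\|D\|_F=O_{\mathbb P}(\lambda+\sqrt{R_0})$.

Since $\psi_{\rm mix}\le s\le\min\{n,s\}^2$, we have
$$\lambda\ge\frac{n^{4\eta}}{\sqrt2\,\log n},\qquad\frac{\lambda^2}{\sqrt{R_0}}\ge\frac{n^{3\eta}}{2\log^2n}.$$
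In the decomposition
$$\frac{\langle D,Z_-\rangle}{\|D\|_F}=\frac{\lambda\langle D,x_1y_1^\top\rangle}{\|D\|_F}+\frac{\langle D,G_-\rangle}{\|D\|_F},$$
the first term therefore exceeds $n^{2\eta}$ with probability tending to one. The second term is standard normal. Both error probabilities of the test tend to zero, which contradicts the planted clique hypothesis because $p\le n^{-1/2-\eta}$. ∎
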